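# On Model Validation in Small Area Estimation without Gaussianity or Known Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Data thinning validates small area models from direct estimates and their variances. It assumes that the estimates are Gaussian and the variances known, and it scores models fitted to less than the full data. We determine how well the full-data mean squared error can be estimated once these assumptions are removed. There are $m$ areas, each with $n$ draws from its own arbitrary bounded distribution, and the candidate estimators are Lipschitz in the area-level summaries. From direct estimates and estimated variances, the minimax validation error is of order $(nm)^{-1/2}+n^{-1}$. The second term has the order of the sampling variance itself, and two populations can yield identically distributed summaries while ranking two estimators in opposite order. From the sampled units, the minimax error is $\{(nm)^{-1/2}+2^{-n}\}^{1+o(1)}$. The cost of having no validation sample is therefore exponentially small in the area sample size, with the same exponent for arbitrary outcomes as for binary ones. We also give a simple procedure, based on replicate weights $0$, $1$ and $2$, whose bias is $O(\sqrt n\,2^{-n/2})$.

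## 1 Introduction

Small area estimation (SAE) combines noisy survey estimates across regions. Its users must choose among models, usually with no census or second survey to check them against. Kawano, Parker and Li (2026) address this problem by data thinning, which splits each direct estimate into independent training and test parts. They identify a *thinning gap*, the difference between the mean squared error (MSE) on thinned data and on the full data. They leave estimated variances, non-Gaussian data and reduction of the gap as open problems.

These three problems arise together. An area needs a model because its sample is small, which is also when its direct estimate is least Gaussian and its variance least certain. We ask what can be validated in that situation, and from which data.

### 1.1 Existing Approaches and Their Limitations

Existing methods for estimating the MSE of a general estimator meet at least one of three limitations.

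- **A parametric sampling law (A):** The guarantee requires a specified family for the direct estimates.
- **Known variances (B):** Estimated variances are treated as exact.
- **A changed target (C):** The method evaluates the estimator on reduced data.

Stein's (1981) unbiased risk estimate has limitations (A) and (B). Gaussian thinning (Neufeld et al., 2024) and the coupled bootstrap (Oliveira et al., 2024) have all three. Dharamshi et al. (2025) study Gaussian decompositions with unknown covariance, and McGovern et al. (2026) model the sampling distribution of survey variance estimates. Hudson (1978) gives exact risk identities for certain exponential families. Closest to our positive results, Chen and Lei (2026) construct an approximately unbiased full-data risk estimate for binomial counts. These approaches retain (A).

Holding out sampled units avoids (A) and (B) but introduces (C). Dong and Li (2026) develop design-based cross-validation for SAE along these lines. Ignatiadis et al. (2023) hold out one of $n$ replicates in a nonparametric empirical Bayes problem, and compete with the Bayes rule based on $n-1$ replicates.

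### 1.2 Distribution-Free Validation of Area-Level Models

We show that all three limitations can be removed if the validator has access to the sampled units, and cannot be removed from the usual summaries. Theorem 2.3 gives matching upper and lower bounds in both cases. To our knowledge, these are the first such bounds for full-data MSE without a parametric sampling law.

Several of our tools are classical. Doubling some units and deleting others comes from half-sample replication (McCarthy, 1969). Alternating binomial weights appear in iterated bootstrap bias correction (Hall and Martin, 1988; Jiao and Han, 2020). Polynomial approximation and moment-matched priors are standard in functional estimation (Lepski et al., 1999).

Section 2 gives the framework and the main theorem. Section 3 treats area-level summaries. Section 4 develops the replication procedure, and Section 5 finds the optimal exponent. Section 6 discusses limitations. Longer proofs are in the Appendix.

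## 2 Background

### 2.1 Direct Estimates and Candidate Estimators

**Assumption 2.1 (Sampling framework).** In area $i=1,\dots,m$, we observe $n$ independent draws $X_{i1},\dots,X_{in}$ from an unknown distribution $P_i$ on $[0,1]$ with mean $\theta_i$. Areas are sampled independently.

This is the design-based framework for sampling with replacement. Under unequal-probability or cluster sampling, $X_{il}$ is the rescaled weighted total from the $l$th draw. No model links the $P_i$.

The direct estimate $y_i$ is the sample mean. Its estimated variance is $s_i^2/n$, where $s_i^2$ is the unbiased sample variance. The pair $(y_i,s_i^2)$ is equivalent to

$$t_i=\sum_{l=1}^n\psi(X_{il})\in[0,1]^2,\qquad \psi(x)=(x,x^2)/n,$$

through $y_i=t_{i1}$ and $s_i^2=\frac n{n-1}(t_{i2}-t_{i1}^2)_+$.

An area-level estimator has the form $\delta_i(t_1,\dots,t_m)$. The basic example is the Fay–Herriot estimator (Fay and Herriot, 1979) with plug-in variances,

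$$\delta_i=\mu_i+\frac{\tau^2}{\tau^2+s_i^2/n}\,(y_i-\mu_i). \tag{1}$$

For a function $g$ on $[0,1]^2$, let $\|g\|$ be the sum of its supremum norm and its Lipschitz constant. Write $g_i$ for $\delta_i$ as a function of $t_i$, with the other areas held fixed.

**Assumption 2.2 (Regular candidates).** For a fixed $L\ge3$:

1. $\|g_i\|\le L$ for every $i$ and all values of the other summaries.
2. Changing $t_l$ to $t_l'$, for $l\ne i$, changes $g_i$ by at most $\lambda_{il}|t_l-t_l'|$ in the norm $\|\cdot\|$, where $\sum_{i\ne l}\lambda_{il}\le L$.

Part 2 limits the total influence of one area on the others. Our bias bounds use only part 1. Throughout, $c$ and $C$ are positive constants depending at most on $L$, and $n$ exceeds an absolute constant.

### 2.2 The Validation Problem

The target is the full-data MSE,

$$\mathrm{MSE}_{\rm full}=\frac1m\sum_{i=1}^m\mathbb E(\delta_i-\theta_i)^2 .$$

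Define the minimax validation error

$$\mathcal E(n,m)=\sup_\delta\ \inf_V\ \sup_{P_1,\dots,P_m}\big\{\mathbb E(V-\mathrm{MSE}_{\rm full})^2\big\}^{1/2},$$

where $\delta$ satisfies Assumption 2.2 and the score $V$ may be randomized. We write $\mathcal E_{\rm area}$ when $V$ sees only the summaries $t_i$, and $\mathcal E_{\rm unit}$ when it sees the $X_{il}$.

**Theorem 2.3 (Minimax validation error).** For every $m\ge1$,

$$c\Big(\frac1{\sqrt{nm}}+\frac1n\Big)\le\mathcal E_{\rm area}(n,m)\le C\Big(\frac1{\sqrt{nm}}+\frac1n\Big). \tag{2}$$

As $n\to\infty$, uniformly in $m\ge 1$,

$$\mathcal E_{\rm unit}(n,m)=\Big(\frac1{\sqrt{nm}}+2^{-n}\Big)^{1+o(1)}. \tag{3}$$

By (3), the threshold for attaining the rate $(nm)^{-1/2+o(1)}$ is $n\sim\frac12\log_2m$ units per area.

### 2.3 Two Reductions

For one area, with $\sigma^2=\operatorname{Var}_P X$, the covariance decomposition (Efron, 2004) reads

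$$\mathbb E(g(t)-\theta)^2=\mathbb E(g(t)-y)^2-\frac{\sigma^2}n+2c_P(g),\qquad c_P(g):=\mathbb E[g(t)(y-\theta)]. \tag{4}$$

Only $c_P(g)$ is difficult to estimate. Given a statistic $\hat c(g)$ based on one area's sample, define

$$V=\frac1m\sum_{i=1}^m\Big[(\delta_i-y_i)^2-\frac{s_i^2}n+2\hat c_i(g_i)\Big]. \tag{5}$$

**Lemma 2.4 (Upper bounds).** Suppose that $\hat c$ is linear in $g$, that $|\hat c(g)|\le A\|g\|$, and that $|\mathbb E_P\hat c(g)-c_P(g)|\le B\|g\|$ for all $P$ and $g$. Then

$$|\mathbb EV-\mathrm{MSE}_{\rm full}|\le2LB,\qquad \operatorname{sd}(V)\le C\,\frac{n^{-1/2}+A}{\sqrt m}.$$

*Proof.* The function $g_i$ is independent of the sample in area $i$. Conditioning on it and applying (4) gives the bias bound.

Now redraw area $l$ and put $\Delta=|t_l-t_l'|$, so that $\Delta\le\sqrt2$ and $\mathbb E\Delta^2\le1/n$. The $l$th summand of (5) changes by at most $C(\Delta+n^{-1}+A)$. The $i$th summand, for $i\ne l$, changes by at most $C\lambda_{il}\Delta(1+A)$. Hence $V$ changes by at most $C(\Delta+n^{-1}+A)/m$. The Efron–Stein inequality bounds the variance by half the sum of the expected squared changes. ∎

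**Lemma 2.5 (Lower bounds).** Apply one rule $g(t_i)$ in every area, and let $R(P)$ be its MSE under $P$. Suppose that the available data from one area have the same marginal law under two priors $\Pi_+$ and $\Pi_-$ on $P$, and that $R\le\rho$ on their supports. Then every score has worst-case root mean squared error at least

$$\frac12\Big|\int R\,d\Pi_+-\int R\,d\Pi_-\Big|-\frac{\rho}{\sqrt m}.$$

Moreover, $\mathcal E_{\rm area}\ge\mathcal E_{\rm unit}\ge c(nm)^{-1/2}$.

*Proof.* Draw the $P_i$ independently from either prior. The law of $V$ is the same in both cases, so its $L^2$ distance from one of the constants $\int R\,d\Pi_\pm$ is at least half their difference. Under that prior, the target is within $\rho/\sqrt m$ of the constant in $L^2$.

For the last claim, take $g=0$ and let every $P_i$ be Bernoulli$(\theta)$, so that the target is $\theta^2$. The values $\theta=\frac12$ and $\theta=\frac12+\frac14(nm)^{-1/2}$ give Kullback–Leibler divergence at most $1/4$. Le Cam's two-point bound applies. ∎

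## 3 Validation from Area-Level Summaries

Let $\kappa$ be the third central moment of $P$. Then $\operatorname{Cov}(y,s^2)=\kappa/n$, so skewness affects the MSE of estimators that use $s^2$. One might hope to learn its average effect from many areas. However, dependence between the sampling errors can be offset exactly by dependence between the true means and variances.

**Theorem 3.1 (Summaries do not identify the better estimator).** There are priors $\Pi_+$ and $\Pi_-$ on distributions over $\{0,\frac13,\frac23,1\}$ with the following properties.

1. The marginal law of $(y,s^2)$ is the same under both.
2. Let $g=y-\beta(s^2-\frac5{36})$, for a suitable absolute constant $\beta\in(0,0.1]$. Under $\Pi_+$, the average MSE of $g$ is at least $c/n$ below that of $y$. Under $\Pi_-$, it is at least $c/n$ above.
3. For the Fay–Herriot estimator (1) with $\tau^2=1/n$ and $\mu=\frac12-n^{-1/2}$, the two average MSEs differ by at least $cn^{-3/2}$.

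All three estimators have MSE at most $C/n$ on the supports of the priors.

The proof is in Appendix A.1. It rests on the fact that $(0,2,2,2)$ and $(1,1,1,3)$ have equal sums and equal sums of squares.

Part 1 is exact, so the conclusion holds for any number of areas. It covers thinning at any training fraction, information criteria and area-level cross-validation. By part 3, even the Fay–Herriot MSE has an unidentified component of relative order $n^{-1/2}$.

*Proof of (2).* The MSE of $y$ is $\mathbb Es^2/n$, which has the same average under both priors. The averages for $g$ therefore differ by at least $2c/n$. Since $\|g\|\le3$, Lemma 2.5 gives $\mathcal E_{\rm area}\ge c/n$ once $m$ exceeds a constant. The bound $c(nm)^{-1/2}$ covers smaller $m$ and supplies the other term.

For the upper bound, Cauchy–Schwarz gives

$$|c_P(g)|=\big|\mathbb E[\{g(t)-g(\mathbb Et)\}(y-\theta)]\big|\le\|g\|/n .$$

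Apply Lemma 2.4 with $\hat c=0$. ∎

Thus, in the worst case, no method based on summaries improves on the order of error of the in-sample score.

## 4 Validation with Signed Replication

### 4.1 The Replication Estimator

Fix an area. If an extra unit $X_{n+1}$ were available, we could put $S_0=\sum_{l=3}^{n+1}\psi(X_l)$. By exchangeability and independence,

$$c_P(g)=\tfrac12\,\mathbb E\big[(X_1-X_2)\{g(S_0+\psi(X_1))-g(S_0+\psi(X_2))\}\big]. \tag{6}$$

The sample is one unit too small to compute $S_0$. We replace it by sums in which some units are counted twice,

$$S_k=2\sum_{l=3}^{k+2}\psi(X_l)+\sum_{l=k+3}^{n+1-k}\psi(X_l).$$

For $k\ge1$, this uses only observed units and has total weight $n-1$. Each replicate $S_k+\psi(X_1)$ or $S_k+\psi(X_2)$ is then the summary of a possible sample of size $n$.

> **Algorithm 1: Signed Replication**
>
> **Require:** An integer order $j$ with $1\le j\le(n-1)/4$.
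>
> 1. In each area, form $S_1,\dots,S_j$.
> 2. Holding the other areas fixed, evaluate that area's estimator $g$ at the $2j$ replicates.
> 3. Compute
> $$\hat c(g)=\frac{X_1-X_2}2\sum_{k=1}^j(-1)^{k+1}\binom jk\big\{g(S_k+\psi(X_1))-g(S_k+\psi(X_2))\big\}.$$
> 4. Return the score (5).

The algorithm needs only to refit the candidate, whether Bayesian or frequentist. Averaging over orderings of the units leaves its bias unchanged and cannot increase its variance.

### 4.2 The Remaining Gap and the Estimator Variance

**Theorem 4.1 (Exponentially small gap).** The score from Algorithm 1 satisfies

$$|\mathbb EV-\mathrm{MSE}_{\rm full}|\le C\sqrt n\,\min\Big\{\frac14,\frac{2j}{n-1}\Big\}^{j},\qquad \operatorname{sd}(V)\le C\Big(\frac1{\sqrt{nm}}+\frac{2^j}{n\sqrt m}\Big).$$

For $j=\lfloor(n-1)/4\rfloor$, the bias is at most $C\sqrt n\,2^{-n/2}$.

A Taylor expansion is unavailable, since $g$ is only Lipschitz and $P$ may be discrete. We work one frequency at a time. Write $e_\omega(t)=e^{\mathrm i\omega\cdot t}$.

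**Lemma 4.2 (Fourier approximation).** There is a linear map $g\mapsto\tilde g=\sum_\omega a_\omega(g)e_\omega$, with a fixed finite set of frequencies, such that

$$\sup_{[0,1]^2}|g-\tilde g|\le C4^{-n}\|g\|,\qquad \sum_\omega|a_\omega(g)|\le C\sqrt n\,\|g\|.$$

*Proof.* Extend $g$ by reflection to a Lipschitz function of period 2 in each coordinate. Let $\tilde g$ be its product Fejér mean of order $M=16^n$. The Fejér kernel has first absolute moment $O(\log M/M)$, which gives the first bound.

The Fejér multipliers lie in $[0,1]$, and Parseval's identity gives $\sum_k|k|^2|\hat g(k)|^2\le\|g\|^2$. By Cauchy–Schwarz,

$$\sum_\omega|a_\omega(g)|\le\|g\|+\|g\|\Big(\sum_{k\in\mathbb Z^2,\ 0<|k|_\infty\le M}|k|^{-2}\Big)^{1/2}\le C\|g\|\sqrt{\log M}.\qquad∎$$

*Proof of Theorem 4.1.* First take $g=e_\omega$. Put $\zeta=e^{\mathrm i\omega\cdot\psi(X)}$, $z=\mathbb E\zeta$ and $z_2=\mathbb E\zeta^2$. Then $\mathbb Ee_\omega(S_k)=z_2^kz^{n-1-2k}$, and $S_k$ is independent of $(X_1,X_2)$. By (6) and the binomial theorem,

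$$c_P(e_\omega)-\mathbb E\hat c(e_\omega)=\mathbb E[(X-\theta)\zeta]\ z^{\,n-1-2j}\,(z^2-z_2)^j. \tag{7}$$

The last two factors cannot both be large, because

$$|z^2-z_2|=|\mathbb E(\zeta-z)^2|\le\mathbb E|\zeta-z|^2=1-|z|^2 .$$

With $x=|z|^2$ and $N=(n-1)/2$, the modulus of (7) is at most $x^{N-j}(1-x)^j$. Since $N-j\ge j$, this is at most $4^{-j}$. Maximizing over $x$ shows that it is also at most $(j/N)^j$. Call the smaller bound $b_j$. It holds for every $P$ and $\omega$, and $b_j\ge2^{-n/2}$.

For general $g$, note that $|\hat c(h)|\le2^j\sup|h|$ and $|c_P(h)|\le\sup|h|$. Applying these bounds to $h=g-\tilde g$ and using Lemma 4.2, we obtain

$$|c_P(g)-\mathbb E\hat c(g)|\le C(\sqrt n\,b_j+2^j4^{-n})\|g\|\le C\sqrt n\,b_j\|g\|.$$

Finally, $|\psi(X_1)-\psi(X_2)|\le\sqrt2/n$, so $|\hat c(g)|\le2^j\|g\|/n$. Lemma 2.4 completes the proof. ∎

The order $j$ governs a favorable tradeoff. For small $j$, each additional order divides the bias bound by a factor of order $n$ and at most doubles the bound on the standard deviation. If $m$ is at most a fixed power of $n$, a fixed $j$ already gives error $O((nm)^{-1/2})$.

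**Remark 4.3 (Unequal sample sizes and strata).** The bias calculation concerns one area at a time, so $n$ may vary across areas. If $y=\sum_hW_hy_h$ combines independently sampled strata, then $c_P(g)=\sum_hW_h\mathbb E[g\,(y_h-\theta_h)]$. The bound applies to each term, with the stratum sample size in place of $n$, provided $g$ is Lipschitz in that stratum's summaries.

### 4.3 Discontinuous Estimators

Variable selection and preliminary testing produce discontinuous estimators. The bias bound extends to them after an exponentially small random perturbation of their inputs.

**Corollary 4.4 (Arbitrary estimators).** Let $\delta$ be any measurable estimator on $(\mathbb R^2)^m$ with $|\delta_i|\le1$. In every evaluation, replace each $t_i$ by $t_i+\eta U_i$, where $0<\eta\le1$ and the $U_i$ are independent and uniform on $[-\frac12,\frac12]^2$. With $j=\lfloor(n-1)/4\rfloor$, Algorithm 1 estimates the full-data MSE of this perturbed estimator with bias at most $C\sqrt n\,2^{-n/2}/\eta$.

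*Proof.* After averaging over the $U_i$, both the covariance term and its estimate involve only the function $t_i\mapsto\mathbb E_U\delta_i(t+\eta U)$. Its norm is at most $1+3/\eta$. Apply the bias bound from the preceding proof. ∎

The choice $\eta=2^{-n/4}$ makes both the perturbation and the bias exponentially small. Some such regularization is necessary.

**Proposition 4.5 (Measurability is not enough).** There is a measurable estimator $g(y)$ with $|g(y)-y|\le n^{-1/2}$ for which two priors give the same law of $(X_1,\dots,X_n)$ and average MSEs differing by at least $c/n$.

See Appendix A.2 for the proof.

## 5 The Optimal Exponent

We first show that the gap cannot be removed entirely.

**Proposition 5.1 (An irreducible gap).**

$$\mathcal E_{\rm unit}(n,m)\ge\frac{2^{-n}}{2n}-\frac1{\sqrt m}.$$

*Proof.* Let $g(y)$ linearly interpolate the values $\frac12+(-1)^k/(2n)$ at $y=k/n$, so that $\|g\|\le2$. Take Bernoulli outcomes and put $x=1-2\theta$. Then $\mathbb Eg=\frac12+x^n/(2n)$. The MSE, $\mathbb Eg^2-2\theta\,\mathbb Eg+\theta^2$, is a polynomial in $x$ with leading term $x^{n+1}/(2n)$.

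Give the points $x_k=\cos\{k\pi/(n+1)\}$, $k=0,\dots,n+1$, mass $2/(n+1)$, halved at the endpoints. Let $\Pi_+$ and $\Pi_-$ consist of the even and odd points. By discrete cosine orthogonality, the integral of the Chebyshev polynomial $T_l$ against $\Pi_+-\Pi_-$ is $0$ for $l\le n$ and $2$ for $l=n+1$.

Hence the $\Pi_\pm$ are probability measures with the same first $n$ moments, and they give the same law of the sample. Since $T_{n+1}$ has leading coefficient $2^n$, their average MSEs differ by $2^{-n}/n$. Apply Lemma 2.5 with $\rho=1$. ∎

This bound uses only binary outcomes, yet its exponent is attainable for all distributions. We start with finitely many outcomes.

**Lemma 5.2 (Saving one observation).** Let $q\ge4$ be even, let $k\ge1$, and let $v:\{1,\dots,q\}^k\to\mathbb C$ satisfy $|v|\le1$. There is a function $r$ of $k-1$ arguments such that $|r|\le(2k)^{q+1}$ and

$$|\mathbb Ev(Y_1,\dots,Y_k)-\mathbb Er(Y_1,\dots,Y_{k-1})|\le(2k)^{q+1}2^{-k}$$

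whenever the $Y_l$ are independent and identically distributed on $\{1,\dots,q\}$.

The proof, in Appendix A.3, uses spherical harmonics. Rounding the outcomes to $q$ values would introduce an error far larger than $2^{-n}$. We instead round the phase at each frequency and retain the rounding error in a binomial expansion.

**Theorem 5.3 (Attaining the exponent).** There is a statistic satisfying the conditions of Lemma 2.4 with

$$A\le e^{C\sqrt n\log n},\qquad B\le2^{-n}e^{C\sqrt n\log n}.$$

*Proof.* Fix $\omega$, and define $\zeta$ and $z$ as in Section 4.2. Let $q$ be an even integer between $\sqrt n+4$ and $\sqrt n+6$. Write $\zeta=\zeta'+\zeta''$, where $\zeta'$ is a nearest $q$th root of unity, so that $|\zeta''|\le\pi/q$. With $z'=\mathbb E\zeta'$ and $z''=\mathbb E\zeta''$,

$$z^n=\sum_{k=0}^n\binom nk(z')^k(z'')^{n-k}.$$

For $k\ge1$, apply Lemma 5.2 to the product of $k$ roots of unity, and call the resulting function $r_k$. Define

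$$u_\omega=\sum_{k=1}^n\binom nk\,r_k(\zeta'_2,\dots,\zeta'_k)\prod_{l=k+1}^n\zeta''_l .$$

This statistic does not involve $X_1$. Put $K=(2n)^{q+1}$. Independence and the binomial theorem give

$$|u_\omega|\le K\Big(1+\frac\pi q\Big)^n,\qquad |\mathbb Eu_\omega-z^n|\le K\sum_{k=0}^n\binom nk2^{-k}\Big(\frac\pi q\Big)^{n-k}=K\Big(\frac12+\frac\pi q\Big)^n .$$

These bounds are at most $e^{C\sqrt n\log n}$ and $2^{-n}e^{C\sqrt n\log n}$, uniformly in $P$ and $\omega$.

Since $c_P(e_\omega)=\mathbb E[e_\omega(t)y]-\theta z^n$, we set

$$\hat c(g)=\operatorname{Re}\sum_\omega a_\omega(g)\{e_\omega(t)y-X_1u_\omega\}.$$

Here $\mathbb E[X_1u_\omega]=\theta\,\mathbb Eu_\omega$, and Lemma 4.2 gives both claims. ∎

*Proof of (3).* Put $\varepsilon=(nm)^{-1/2}+2^{-n}$. Lemma 2.5 and Proposition 5.1, applied according to whether $m^{-1/2}$ exceeds $2^{-n}/(4n)$, give

$$\mathcal E_{\rm unit}\ge c\max\{(nm)^{-1/2},\ n^{-3/2}2^{-n}\}=\varepsilon^{1+o(1)}.$$

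For the upper bound, suppose first that $\log(nm)\ge n^{2/3}$. Then $\log(1/\varepsilon)\ge cn^{2/3}$, and Theorem 5.3 gives error at most $e^{C\sqrt n\log n}\varepsilon=\varepsilon^{1+o(1)}$.

Otherwise, use Algorithm 1 with $j=\lceil4\log(nm)/\log n\rceil$. For large $n$, we have $2j/(n-1)\le n^{-1/3}$, so the bias is at most $C\sqrt n\,(nm)^{-4/3}\le C(nm)^{-1/2}$. Also $2^j=(nm)^{o(1)}$. The error is therefore at most $(nm)^{-1/2+o(1)}=\varepsilon^{1+o(1)}$. ∎

## 6 Discussion and Future Work

The summaries needed to fit an area-level model are not enough to validate it without distributional assumptions. The sampled units are enough, up to an exponentially small error. The replicates in Algorithm 1 reveal individual values, so for confidential data the score should be computed by the data holder. Finding a safer release with the same accuracy is an open problem.

Our results have several limits. Equation (3) determines the exponent but not the subexponential factor. The statistic in Theorem 5.3 uses exponentially many frequencies and is not intended for computation. Algorithm 1 is simple, but we have not evaluated it on survey data, and our constants are not optimized. We do not treat sampling without replacement at large sampling fractions. Under stratification, the bounds decay with the stratum sample size, so they say little about designs with two units per stratum.

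## Appendix

### A.1 Proof of Theorem 3.1: Non-identification from Summaries

For $p\in(0,\infty)^4$, put $|p|=\sum_{x=0}^3p_x$, and let $P_p$ give mass $p_x/|p|$ to $x/3$. Regard $\theta$, $\sigma^2$ and $\kappa$ as functions of $p$.

**An identity for all summary statistics.** Let $D=\partial_1^3\partial_3-\partial_0\partial_2^3$. For any function $\phi$,

$$|p|^n\,\mathbb E_{P_p}\phi(t)=\sum_{x\in\{0,1,2,3\}^n}\phi(t(x/3))\prod_{l=1}^np_{x_l}.$$

Differentiating four times fixes four entries of the sample and multiplies by $n(n-1)(n-2)(n-3)$. The entries $(1,1,1,3)$ and $(0,2,2,2)$ contribute equally to $t$. Therefore

$$D\{|p|^n\,\mathbb E_{P_p}\phi(t)\}=0. \tag{8}$$

Relations of this kind are familiar from hypergeometric systems and algebraic statistics (Gelfand et al., 1989; Diaconis and Sturmfels, 1998).

**A signed density.** Let $w=(-1,3,-3,1)$. Moving $p$ along $w$ leaves $|p|$, $\theta$ and $\sigma^2$ unchanged, while $\partial_w\kappa=2/(9|p|)$.

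Write $p=\frac14(1,1,1,1)+rw+u$ with $u\perp w$. Fix a smooth even function $\chi\ge0$, supported in $[-\frac1{20},\frac1{20}]$ and equal to 1 near zero. Let $b$ be the probability density proportional to $\chi(r)\chi(\sqrt n\,\|u\|_2)$. On its support, all $p_x\ge1/20$, and

$$|p|=1+O(n^{-1/2}),\qquad\theta=\tfrac12+O(n^{-1/2}),\qquad\sigma^2=\tfrac5{36}+O(n^{-1/2}). \tag{9}$$

Define $f=n^{-3}|p|^nD(|p|^{-n}b)$, and expand it by the product rule.

- Terms with no derivative on $b$ cancel.
- Terms with one derivative combine into a bounded multiple of $\partial_wb$, which is $O(\sup b)$.
- A term with $k\ge2$ derivatives is $O(n^{1-k}n^{k/2}\sup b)=O(\sup b)$.

The support has volume $O(1/\sup b)$, so $\int|f|\le C$.

For smooth $\Phi$, integration by parts gives

$$\int\Phi f=n^{-3}\int b\,|p|^{-n}D(|p|^n\Phi).$$

By (8), this vanishes when $\Phi=\mathbb E_{P_p}\phi(t)$. In particular, $\int f=0$. If instead the first four derivatives of $\Phi$ are bounded on the support, uniformly in $n$, the product rule gives

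$$\int\Phi f=\int b\,|p|^{-3}\partial_w\Phi+O(1/n). \tag{10}$$

Thus $\int\kappa f=2/9+O(n^{-1/2})$.

**The priors.** Let $\Pi_\pm$ be the laws of $P_p$ when $p$ has density $f_\pm/\int f_+$, where $f_\pm$ are the positive and negative parts of $f$. Part 1 follows.

The reflection $x\mapsto3-x$ preserves $b$ and changes the signs of $D$ and $\kappa$. It therefore exchanges the two priors. Since $\int f_+\le C$,

$$\int\kappa\,d\Pi_+=-\int\kappa\,d\Pi_-\ge c .$$

Bounded outcomes give $\mathbb E|y-\theta|^k+\mathbb E|s^2-\sigma^2|^k=O(n^{-k/2})$ for fixed $k$. With (9), this bounds the three MSEs by $C/n$.

**Reversal of the ranking.** The MSE of $g$ minus that of $y$ is

$$\beta^2\,\mathbb E\big(s^2-\tfrac5{36}\big)^2-2\beta\kappa/n .$$

The first term lies in $[0,C\beta^2/n]$. A sufficiently small constant $\beta$ gives part 2.

**The Fay–Herriot estimator.** Here $g=\mu+\gamma(s^2)(y-\mu)$ with $\gamma(v)=1/(1+v)$, so

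$$c_P(g)=\mathbb E[\gamma(s^2)(y-\theta)^2]+(\theta-\mu)\,\mathbb E[\gamma(s^2)(y-\theta)].$$

Expand $\gamma$ to first order at $\sigma^2$. We have $\theta-\mu=O(n^{-1/2})$, and $\mathbb E[(s^2-\sigma^2)(y-\theta)^2]$ equals the fourth cumulant of $P$ divided by $n^2$. Hence

$$c_P(g)=\frac{\gamma(\sigma^2)\sigma^2+\Phi}n+O(n^{-2}),\qquad\Phi:=(\theta-\mu)\gamma'(\sigma^2)\kappa .$$

Also $\gamma(\sigma^2)\sigma^2=\mathbb E[\gamma(s^2)s^2]+O(1/n)$. By (4), the MSE is therefore $\mathbb E\phi(t)+2\Phi/n+O(n^{-2})$ for a function $\phi$ that does not depend on $P$.

The first term has the same average under both priors. By symmetry, $\int b\,\theta=\frac12$, so (9) and (10) give

$$\int\Phi f=\tfrac29\gamma'\big(\tfrac5{36}\big)n^{-1/2}+O(1/n).$$

Since $\int f_+\le C$, part 3 follows. ∎

### A.2 Proof of Proposition 4.5: Measurable Estimators

The construction uses secret sharing (Shamir, 1979). Draw a uniform sign $\xi$. Given $\xi$, assign to each of $n^2$ population units an independent bit $Y_u$ with mean $\frac12+\xi/(4\sqrt n)$.

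For each set $S$ of $n$ units, independently draw a sign $b_S$ with conditional mean $\pm\frac12(\xi-\mathbb E[\xi\mid Y_S])$. The choice of $\pm$ distinguishes the priors. Give each member of $S$ one sign, called its share, with the $n$ shares uniform subject to having product $b_S$.

A unit's record consists of its label, its bit and all its shares. Encode the finitely many possible records by rationally independent numbers in $[0,1]$, each within $n^{-2}$ of the record's bit. Let $P$ be uniform on the encoded population. Then $y$ determines the sampled records. Put $b(y)=b_S$ if the sample consists of $n$ distinct units forming the set $S$, and $b(y)=0$ otherwise. Take $g=y+b(y)/\sqrt n$.

Incomplete sets of shares are uniform and independent of everything else observed. The sample contains at most one complete set, and $\mathbb E[b_S\mid Y_S]=0$. The law of the sample is thus the same under both priors.

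The averages of $\mathbb Eg^2$ and of $\theta\,\mathbb Ey=\theta^2=\mathbb E[X_1X_2]$ then agree. The MSEs differ only through the term $-2\mathbb E[b\theta]/\sqrt n$. Given that the sample forms a set $S$,

$$\mathbb E_\pm[b\theta]=\pm\frac{1-1/n}{8\sqrt n}\,\mathbb E\operatorname{Var}(\xi\mid Y_S)+O(n^{-2}).$$

The two laws of $Y_S$ given $\xi$ have bounded Kullback–Leibler divergence, so the expected variance is at least $c$. The draws are distinct with probability at least $1/2$. The claim follows. ∎

### A.3 Proof of Lemma 5.2: Saving One Observation

We use two standard facts about homogeneous polynomials on $\mathbb R^q$ (Stein and Weiss, 1971, Chapter IV).

1. Under the norm $\|\sum_\beta c_\beta a^\beta\|_F^2=\sum_\beta\beta!\,|c_\beta|^2$, multiplication by $a\cdot a$ is adjoint to the Laplacian $\nabla^2$. Every $H$ has a unique orthogonal decomposition $H=h+(a\cdot a)Q$ with $h$ harmonic.
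2. A harmonic polynomial of degree $N$ that is invariant under rotations fixing a unit vector $a$ is a multiple of $(x\cdot x)^{N/2}C_N^\ell(a\cdot x/\sqrt{x\cdot x})$, where $\ell=(q-2)/2$. The normalized Gegenbauer polynomial $C_N^\ell/C_N^\ell(1)$ has leading coefficient $\Lambda=2^N(\ell)_N/(2\ell)_N$, where $(\cdot)_N$ is the rising factorial.

Symmetrize $v$, and write $v_\alpha$ for its value at the count vector $\alpha$. Following the usual correspondence between the simplex and the sphere (Xu, 1998), write the outcome probabilities as $a_1^2,\dots,a_q^2$. Then

$$\mathbb Ev=H(a):=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\,v_\alpha\,a^{2\alpha}.$$

Decompose $H=h+(a\cdot a)Q$. By uniqueness, $Q$ is even in every coordinate, so

$$Q(a)=\sum_{|\alpha|=k-1}\frac{(k-1)!}{\alpha!}\,r_\alpha\,a^{2\alpha}$$

for some numbers $r_\alpha$. These define the statistic $r$. On the unit sphere, $\mathbb Ev-\mathbb Er=h(a)$.

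**The bias.** Fix a unit vector $a$ and a unit vector $b\perp a$. Average $h(Ox)$ over the rotations $O$ fixing $a$. By the second fact with $N=2k$, the average is $h(a)$ times the normalized zonal polynomial.

This polynomial identity also holds at the complex point $x=a+\mathrm ib$, where $x\cdot x=0$ and $a\cdot x=1$. At every point $Ox$ we have $h=H$. Therefore

$$\Lambda\,h(a)=\int H(a+\mathrm iOb)\,dO .$$

By the multinomial theorem, $|H(x)|\le(\sum_l|x_l|^2)^k$, so the integrand has modulus at most $2^k$. Since $\ell$ is a positive integer,

$$\frac{(2\ell)_N}{(\ell)_N}=\prod_{l=0}^{\ell-1}\frac{\ell+l+N}{\ell+l}\le(N+1)^\ell .$$

It follows that $|h(a)|\le(2k+1)^\ell\,2^{-k}\le(2k)^{q+1}2^{-k}$.

**The size of the statistic.** We have

$$\nabla^2\{(a\cdot a)Q\}=(2q+8k-8)Q+(a\cdot a)\nabla^2Q .$$

Taking the inner product with $Q$ shows that $\|(a\cdot a)Q\|_F\ge\|Q\|_F$. By orthogonality, $\|Q\|_F\le\|H\|_F$.

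Using $4^d/(2d+1)\le\binom{2d}d\le4^d$, we obtain

$$\|H\|_F^2=k!^2\sum_{|\alpha|=k}|v_\alpha|^2\prod_l\binom{2\alpha_l}{\alpha_l}\le k!^2\,4^k(k+1)^q,$$

and, for every $\alpha$ with $|\alpha|=k-1$,

$$\|Q\|_F^2\ge(k-1)!^2\,4^{k-1}(2k)^{-q}|r_\alpha|^2 .$$

Hence $|r_\alpha|^2\le4k^2(k+1)^q(2k)^q\le(2k)^{2q+2}$. ∎
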